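# Weighted Symmetric Losses Can Be Trained Exactly When No Line Meets Every Class

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A weighted symmetric loss keeps its risk minimizer when complementary labels are flipped symmetrically at an unknown rate. However, the known examples are either hard to optimize or classify poorly, so the symmetry is usually relaxed. We ask when this relaxation is necessary. For linear models and pairwise separated convex classes, the answer is geometric: a weighted symmetric loss without spurious stationary points exists if and only if no straight line meets all the classes. When some three classes already have no common line, we give an explicit construction. It makes any smooth convex Lipschitz loss exactly weighted symmetric by adding three outputs, and the stationarity gap of the noisy risk then bounds the clean excess risk. The other classes may overlap arbitrarily. As a consequence, stochastic gradient descent learns large-margin multiclass classifiers having such a triple from noisy complementary labels in polynomial time, even when the flip rate is an unknown function of the instance.

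***key words:*** *complementary label, label noise, weighted symmetric loss, stationary point, line transversal*

## 1. Introduction

A complementary label names a class to which an instance does not belong [2], [3]. Ishiguro, Ishida, and Sugiyama [1] treated errors in such labels as a misspecification of the transition matrix used in backward correction [4]. Extending Ghosh et al. [5], they showed that symmetric flipping does not move the risk minimizer if the loss is *weighted symmetric*, meaning that a certain weighted sum of its values over the labels is constant. This guarantee concerns global minimizers. Since the mean absolute error (MAE) suffers from gradient saturation [6], they also introduced a relaxed condition that gives up exact tolerance ([1], Sect. 3.2). This raises a question: *does weighted symmetry itself obstruct training, or have we only been using the wrong weighted symmetric losses?*

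Earlier results mostly point to an obstruction. Convex potential losses are not noise tolerant [8]. The unhinged loss [9] and its multiclass version [10] are convex and symmetric, but the unhinged minimizer can be no better than guessing on separable data [11]. Losses made symmetric by normalization tend to underfit [7]. For two classes, the gradient of a symmetric loss is a correlational statistical query, and such queries cannot efficiently learn even conjunctions under all distributions [13]. On the positive side, stationary points of a sigmoid loss are accurate in binary problems with well-behaved instance distributions, such as isotropic log-concave ones [12]. We know of no earlier symmetric loss with such a guarantee under separation assumptions alone.

In this paper, we answer the question for linear models. Spurious stationary points are unavoidable precisely when one straight line meets every class. Two classes always have such a line, whereas three or more need not. When three of the classes have no common line, we construct a loss whose stationarity gap is as informative as that of a convex loss. The model learns a complementary label of its own and charges the asymmetric part of the convex loss to that label. The construction does not need the positive weights assumed in [1], and it gives a polynomial-time guarantee for noisy complementary-label learning with instance-dependent flip rates.

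## 2. Background

This section fixes the model, recalls loss correction, and defines trainability.

### 2.1 Ordinary-Label Learning with Linear Models

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $(X,Y)$ follow a distribution $\mathcal D$. To include a bias term, we write instances as $x=(1,z)/\sqrt2$, where $z\in\mathbb R^d$ and $\|z\|\le1/2$. Thus,

$$\|x\|\le1,\qquad 3/8\le x\cdot x'\le5/8 \tag{1}$$

for all instances $x,x'$. Unmarked norms are Euclidean or Frobenius.

The model outputs $\Theta x\in\mathbb R^m$, and a *decoder* maps this output to a class. We allow $m\ne K$. The rows of $\Theta$ are divided into one or more blocks, each constrained to a Frobenius ball centered at zero. We denote the resulting feasible set by $\Omega$. A loss $\ell:\mathcal Y\times\mathbb R^m\to\mathbb R$ is always continuously differentiable in its second argument, and its risk is $R(\Theta)=\mathbb E[\ell(Y,\Theta X)]$.

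### 2.2 Loss Correction and Weighted Symmetry

Let $\widehat{\boldsymbol T}$ be the invertible row-stochastic matrix assumed by the learner. The backward corrected loss and the weights are

$$\ell^{\leftarrow}(i,u)=\sum_j(\widehat{\boldsymbol T}^{-1})_{ij}\,\ell(j,u),\qquad w_j=\sum_i(\widehat{\boldsymbol T}^{-1})_{ij}.$$

We have $\sum_jw_j=K$. The loss is *weighted symmetric* [1] if, for some constant $C$,

$$\sum_jw_j\,\ell(j,u)=C\quad\text{for all }u. \tag{2}$$

We allow weights of any sign unless stated otherwise. The complementary matrix $\overline{\boldsymbol T}$ has zero diagonal and off-diagonal entries $1/(K-1)$, and all its weights equal one.

Our outputs lie in a bounded ball. We may therefore compose a loss with a bounded smooth map that is the identity near this ball, and add a constant. This makes the loss bounded and non-negative, while preserving weighted symmetry and all gradients on $\Omega$. We omit this step below.

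### 2.3 Noisy Labels

Let $\boldsymbol U(\eta)$ have diagonal entries $1-\eta$ and off-diagonal entries $\eta/(K-1)$. Given $(X,Y)$, the observed label $\widetilde Y$ follows row $Y$ of $\widehat{\boldsymbol T}\boldsymbol U(\eta(X))$, where $\eta(x)\in[0,\frac{K-1}{K})$ is unknown. Taking $\widehat{\boldsymbol T}=\overline{\boldsymbol T}$ gives noisy complementary labels.

Put $\tau(x)=1-K\eta(x)/(K-1)\in(0,1]$. Since $\widehat{\boldsymbol T}\boldsymbol U(\eta)=\tau\widehat{\boldsymbol T}+(1-\tau)\boldsymbol 1\boldsymbol 1^\top/K$, a weighted symmetric loss has noisy risk

$$\widetilde R(\Theta):=\mathbb E[\ell^{\leftarrow}(\widetilde Y,\Theta X)]
=\mathbb E[\tau(X)\,\ell(Y,\Theta X)]+\frac CK\,\mathbb E[1-\tau(X)]. \tag{3}$$

For constant $\eta$, this is the identity behind Theorem 1 of [1]. For ordinary labels, the instance-dependent form appears in [5], [14].

### 2.4 Trainability

The *stationarity gap* at $\Theta\in\Omega$ is

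$$\operatorname{Gap}(\Theta)=\max_{\Theta'\in\Omega}\ \langle\nabla\widetilde R(\Theta),\Theta-\Theta'\rangle .$$

A point is *stationary* if its gap is zero. Every local minimum and every fixed point of projected gradient descent is stationary.

**Definition 1.** A family of distributions is *trainable* if, for every $\epsilon>0$, there are $m$, $\Omega$, a decoder, and a weighted symmetric loss with the following property. For every distribution in the family and every constant noise rate, every stationary point has clean classification error at most $\epsilon$.

## 3. Trainable Weighted Symmetric Losses

We first characterize trainability. We then give an efficient construction under a stronger condition and apply it to noisy complementary labels.

### 3.1 Line Condition

A weighted symmetric loss cannot detect a class-wise statistic that is proportional to $\boldsymbol w$. The following theorems show that this causes an obstruction, and that for separated convex classes it is the only one (see Appxs. A.1 and A.2 for the proofs).

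**Theorem 1.** *Suppose that $\eta$ is constant and that, for some $v\in\mathbb R^d$,*

$$\mathbb E[Z\,1_{[Y=i]}]=w_iv,\qquad i=1,\dots,K. \tag{4}$$

*Then, for every $m$, every $\Omega$, and every weighted symmetric loss, there is a stationary point whose output does not depend on the instance. Moreover, projected gradient descent on $\widetilde R$ from $\Theta=0$ produces only constant classifiers, whatever its step sizes.*

**Theorem 2.** *Suppose that all weights are positive. Let $S_1,\dots,S_K$ be non-empty, pairwise disjoint, compact convex subsets of $\{z:\|z\|\le1/8\}$. Let $\mathcal P$ consist of all distributions for which $Z\in a+S_Y$ almost surely, for some translation $a$ with $\|a\|\le3/8$. Then $\mathcal P$ is trainable if and only if no line meets all of $S_1,\dots,S_K$.*

*In the trainable case, let $\gamma>0$ be such that the sets are pairwise at distance at least $\gamma$ and every line is at distance at least $\gamma$ from one of them. The loss, the feasible set, and the decoder can be chosen to depend only on $\boldsymbol w$, $\gamma$, and $\epsilon$.*

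The radii only keep the translated sets inside the instance space. The last assertion shows that the loss need not know the sets or their dimension.

For $K=2$, a common line always exists, so some relaxation of (2) is needed to exclude spurious stationary points. For $K\ge3$, a multiclass margin alone is still insufficient, because the classes may lie along a line. These are statements about stationary points and zero initialization. They do not assert failure from a random initialization.

The positive half of Theorem 2 encodes a soft decision tree in a single loss. Its potential argument follows the pattern of decision-tree boosting [19] and multicalibration [20]. The resulting loss has very many outputs and is badly conditioned, so we next give an efficient alternative.

### 3.2 Symmetrization of a Convex Loss

We say that classes $1,2,3$ form a *triangle with margin $\gamma\in(0,1]$* if there are unit vectors $v_1,v_2,v_3$ such that, almost surely,

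$$Y=i\le3\ \Longrightarrow\ v_i\cdot X\ge\gamma\ \text{ and }\ v_j\cdot X\le-\gamma\ \text{ for }j\in\{1,2,3\}\setminus\{i\}. \tag{5}$$

Three non-empty compact convex sets admit such separators exactly when no line meets all three. Indeed, a common line exists exactly when one set meets the convex hull of the other two. Condition (5) places no restriction on classes $4,\dots,K$, which may overlap each other and the triangle.

Assume that $w_1w_2w_3\ne0$. Let $\ell_0(y,s)$ be a loss that is convex and $L$-Lipschitz in $s\in\mathbb R^K$. An example is the categorical cross entropy (CCE), with $L=\sqrt2$. We use a main output $s=Wx\in\mathbb R^K$ and an auxiliary output $t=Vx\in\mathbb R^3$, with

$$\Omega=\{(W,V):\|W\|\le A,\ \|V\|\le B\},\qquad A\ge1,\quad B=6/\gamma .$$

Define a smoothed absolute value by

$$\psi(u)=\begin{cases}\pi/2-\cos u,&|u|\le\pi/2,\\ |u|,&\text{otherwise,}\end{cases}$$

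and put $p_i=\psi'(t_i)$. For $\{i,j,k\}=\{1,2,3\}$, let

$$(g_{ij},\,b_{ij})=\begin{cases}\left(\dfrac{t_i-t_j}{\psi(t_i)+\psi(t_j)},\ 1+p_ip_j\right),&w_iw_j>0,\\[3mm]
\bigl(-t_k-\psi(t_k),\ 1+p_k\bigr),&w_iw_j<0.\end{cases} \tag{6}$$

Only the first case occurs for complementary labels. With sums over $j\ne i$ restricted to the triangle, set

$$g_i(t)=\sum_{j\ne i}g_{ij},\qquad q_i(t)=\frac{\sum_{j\ne i}b_{ij}^2}{2(b_{12}^2+b_{13}^2+b_{23}^2)} .$$

The denominator is positive (Appx. B), and $q_1+q_2+q_3=1$. Finally, let

$$\Phi(s)=\sum_{j=1}^Kw_j\bigl(\ell_0(j,s)-\ell_0(j,0)\bigr),\qquad \Lambda=22L\|\boldsymbol w\|_1AB^2 .$$

Our loss is

$$\ell(y,s,t)=\begin{cases}\ell_0(y,s)-\dfrac{q_y(t)\,\Phi(s)}{w_y}-\dfrac{\Lambda\,g_y(t)}{|w_y|},&y\le3,\\[2mm] \ell_0(y,s),&y>3.\end{cases} \tag{7}$$

The vector $q(t)$ is a soft complementary label predicted by the model. Charging the asymmetry $\Phi$ to this label restores (2), and costs nothing when the predicted complementary label is correct. The term $g_y$ trains that prediction. It works because two of any three real numbers have the same sign.

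Several ingredients have precedents. Up to an affine change, the ratio in (6) is the normalization of Ma et al. [7] applied to a smoothed hinge loss. Its gradient resembles the inverse-margin reweighting used for Massart noise [16]. Measuring noise through a class that cannot occur at an instance is related to irreducibility assumptions [21].

Although (7) is not convex, it satisfies the inequality for which convexity is normally used (see Appx. A.3).

**Lemma 1.** *The loss (7) is weighted symmetric. Let $\|s\|,\|s^*\|\le A$ and $\|t\|,\|t^*\|\le B$. If $y\le3$, suppose also that $t^*_y\ge3$ and $t^*_j\le-3$ for $j\ne y$. Then*

$$\bigl\langle\nabla\ell(y,s,t),\,(s-s^*,\,t-t^*)\bigr\rangle\ \ge\ \ell_0(y,s)-\ell_0(y,s^*). \tag{8}$$

Let $R_\tau(W)=\mathbb E[\tau(X)\ell_0(Y,WX)]$ and $R_\tau^*=\min_{\|W\|\le A}R_\tau(W)$. For a constant noise rate, $R_\tau$ is $\tau$ times the clean risk of $\ell_0$. Lemma 1 gives the following results (see Appx. A.4).

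**Theorem 3.** *Suppose that (5) holds and $w_1w_2w_3\ne0$. For the loss (7), every noise function $\eta(\cdot)$, and every $(W,V)\in\Omega$,*

$$R_\tau(W)-R_\tau^*\ \le\ \operatorname{Gap}(W,V). \tag{9}$$

*In particular, if $\eta$ is constant, then at every stationary point $W$ minimizes the clean risk of $\ell_0$ over $\|W\|\le A$.*

**Theorem 4.** *Under the same assumptions, put*

$$D=2\sqrt{A^2+B^2},\qquad G=\frac{6\Lambda\max_i\sum_j|(\widehat{\boldsymbol T}^{-1})_{ij}|}{\min_{i\le3}|w_i|}.$$

*Run projected stochastic gradient descent (SGD) on $\ell^{\leftarrow}$ from any point of $\Omega$, with $n$ independent noisy examples and step size $D/(G\sqrt n)$. The average $\overline W$ of the iterates $W_1,\dots,W_n$ satisfies*

$$\mathbb E[R_\tau(\overline W)]-R_\tau^*\le DG/\sqrt n .$$

Neither the loss nor the step size uses the noise rate, and neither bound depends on $d$. Theorems 3 and 4 do not require the full problem to be separable.

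### 3.3 Consequences for Loss Correction and Noisy Complementary Labels

Call a distribution *one-versus-rest separable with margin $\gamma$* if (5) holds with all $K$ classes in place of the three. For this family, trainability depends only on the number of non-zero weights (see Appx. A.5 for both corollaries).

**Corollary 1.** *Let $\widehat{\boldsymbol T}$ be any invertible transition matrix, and let $0<\gamma\le1/13$. The family of one-versus-rest separable distributions with margin $\gamma$ is trainable if and only if at least three weights are non-zero.*

**Corollary 2** (Noisy complementary-label learning)**.** *Let $\widehat{\boldsymbol T}=\overline{\boldsymbol T}$, and suppose the following.*

(i) *Some $W^\circ$ with $\|W^\circ\|\le1$ satisfies $(W^\circ X)_Y\ge(W^\circ X)_j+\gamma$ for all $j\ne Y$, almost surely.*

(ii) *Some three classes, not necessarily known, form a triangle with margin $\gamma$.*

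(iii) *The flip rate is an arbitrary unknown function satisfying $\eta(x)\le(1-\tau_0)\frac{K-1}{K}$, where $\tau_0>0$.*

*Then $\binom K3$ runs of SGD on symmetric losses of the form (7), followed by validation on noisy complementary labels, return a linear classifier with expected clean error at most $\epsilon$. Up to logarithmic factors, $O(K^4\gamma^{-8}\tau_0^{-2}\epsilon^{-2})$ examples suffice, and the running time is polynomial.*

For two classes, (iii) is Massart noise. There, efficient distribution-free algorithms bring the noisy error down to the *upper bound* on the flip rate [14]–[16]. Reaching the optimal error requires super-polynomially many statistical queries [14]. Corollary 2 shows that one triangle of classes removes this barrier. The multiclass perceptron of [17] instead needs a known, instance-independent transition matrix. The multiclass lower bounds of [18] use singular matrices and do not apply here.

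## 4. Examples

We illustrate the results analytically, taking $\widehat{\boldsymbol T}=\overline{\boldsymbol T}$ and a constant noise rate. We have not run experiments.

**Classes on a Line.** Place class $i$ at $z_i=(K+i)/(4K)$, with prior proportional to $1/z_i$. The nearest-point rule is linear and has zero error. Nevertheless, (4) holds, so every symmetric loss has a stationary point with accuracy at most $2/K$. If $K\ge3$ and one class is moved off the line, Corollary 2 applies.

**Existing Symmetric Losses.** A triangle does not rescue the usual losses. For the multiclass unhinged loss $-s_y+\frac1K\sum_js_j$, the minimizer over a ball predicts $\arg\max_i\mathbb E[1_{[Y=i]}X]\cdot x$. With priors $(1/2,1/4,1/4)$, Eq. (1) shows that it always predicts class 1, however the classes are arranged.

For MAE on $\|W\|\le A$, the constant output $(A/\sqrt2,0,\dots,0)$ has gap at most $8AKe^{-A/\sqrt2}$ under every distribution. An exponentially small gap therefore says nothing about its accuracy, in contrast to (9).

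**No Common Line and No Triangle.** Take four lines $L_1,\dots,L_4$ that affinely span $\mathbb R^7$. On $L_j$, mark three distinct points, one for each class $i\ne j$. Let $S_i$ be the convex hull of the points marked $i$, with the whole configuration scaled to fit Theorem 2. These sets are disjoint, and every three have a common line.

Suppose that a line met all four. Write its points as affine combinations of two fixed points from each $L_j$. The two coefficients belonging to $L_j$ are affine along the line and vanish where it meets $S_j$. They are thus identically zero or have a fixed ratio. A fixed ratio is impossible, because the marks on $L_j$ are distinct. All coefficients would then vanish, although they sum to one. Hence Theorem 2 covers configurations that Theorem 3 does not.

## 5. Conclusion

For positive weights and separated convex classes, we showed that weighted symmetry forces spurious stationary points exactly when a line meets every class. If three classes form a triangle, a convex loss can be made exactly weighted symmetric at a polynomial cost in optimization. Our results concern symmetric flipping, and do not cover the asymmetric misspecification in Theorem 2 of [1]. It remains open whether the line condition alone admits a loss of polynomial size and conditioning when $K\ge4$.

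## Appendix A: Proofs

For constant $\eta$, Eq. (3) gives $\nabla\widetilde R=\tau\nabla R$ with $\tau>0$. We therefore work with $R$ in Appxs. A.1 and A.2.

### A.1 Proof of Theorem 1

*Proof.* Write $\Theta=(\theta,H)$, where $\theta$ is the bias column. At $H=0$, the output is the constant $u=\theta/\sqrt2$. By (4) and (2),

$$\sqrt2\,\nabla_HR(\theta,0)=\sum_i\nabla\ell(i,u)\,\mathbb E[Z1_{[Y=i]}]^\top=\Bigl(\sum_iw_i\nabla\ell(i,u)\Bigr)v^\top=0 .$$

Let $(\theta,0)$ minimize $R$ over the compact convex set $\Omega\cap\{H=0\}$. If $(\theta',H')\in\Omega$, then $(\theta',0)\in\Omega$, so

$$\langle\nabla R(\theta,0),(\theta'-\theta,H')\rangle=\langle\nabla_\theta R(\theta,0),\theta'-\theta\rangle\ge0 .$$

Thus $(\theta,0)$ is stationary. A gradient step preserves $H=0$. So does projection onto $\Omega$, which only rescales blocks of rows. □

### A.2 Proof of Theorem 2

*Proof of necessity.* Suppose that a line contains points $z_0+\zeta_iu\in S_i$, where $\|u\|=1$ and $z_0\perp u$. Then $\|z_0\|\le1/8$ and $|\zeta_i|\le1/8$. Translate by $a=u/4-z_0$, which has norm at most $3/8$. Put class $i$ at the resulting point $(\zeta_i+1/4)u$, with prior $\pi_i$ proportional to $w_i/(\zeta_i+1/4)>0$.

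This distribution belongs to $\mathcal P$ and satisfies (4). By Theorem 1, every choice in Definition 1 has a stationary point with error at least $1-\max_i\pi_i>0$. □

*Proof of sufficiency.* A number $\gamma$ as in the statement exists by compactness. Indeed, $\inf_{\text{lines }L}\max_i\operatorname{dist}(z_i,L)$ is continuous in $(z_1,\dots,z_K)$ and vanishes only on collinear tuples.

Assume $\epsilon\le1$. With $w_{\min}=\min_iw_i\le1$ and standard basis vectors $e_y$, set

$$a_y=\frac{w_{\min}}{w_y}\Bigl(e_y-\frac{\boldsymbol 1}{K}\Bigr),\qquad\beta=\frac{w_{\min}}{8K},\qquad\alpha=\frac{\beta\epsilon}{14}.$$

Then $\|a_y\|\le1$ and $\sum_yw_ya_y=0$.

**Step 1: A rank bound.** We claim that there is $\rho\in(0,1]$, depending only on $\boldsymbol w,\gamma,\alpha$, with the following property. For every probability vector $\pi$ with $\max_i\pi_i\le1-\alpha$, and all $z_i\in a+S_i$, the second singular value satisfies

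$$\sigma_2\Bigl(\sum_i\pi_ia_ix_i^\top\Bigr)\ge\rho,\qquad x_i=(1,z_i)/\sqrt2. \tag{A·1}$$

After a linear isometry of their span, we may take $z_i\in\mathbb R^K$. Consider all tuples $(\pi,z_1,\dots,z_K)$ with $\max_i\pi_i\le1-\alpha$, with $\|z_i\|\le1/2$, and with the two $\gamma$-distance conditions. They form a compact set, so it suffices to exclude rank at most one.

The rows of the matrix are $w_{\min}(m_i-\overline m)$, where $m_i=\pi_ix_i/w_i$ and $\overline m$ is their average. Rank at most one means that the $m_i$ lie on an affine line. There are two cases.

- If all $\pi_i>0$, the $x_i$ lie in a subspace of dimension at most two. The $z_i$ are then collinear, a contradiction.
- If some $\pi_i=0$, the line passes through the origin. All $z_j$ with $\pi_j>0$ then coincide. There are at least two such classes, again a contradiction.

This proves (A·1).

**Step 2: The loss.** Let $N=\lceil12/(\alpha\rho^4)\rceil$. We construct finite sets of *cells* $I_0,\dots,I_N$. Each cell $c$ has an output $t_c=V_cx\in\mathbb R^K$ and a smooth gate $\chi_c\ge0$ that depends only on outputs of earlier levels. The parameter $\Theta$ stacks all the $V_c$, and $\Omega=\{\|\Theta\|\le1\}$. Level $I_0$ has one cell, whose gate is $1$.

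Given level $k$, put

$$\xi_k=\frac{\alpha\beta\rho^2}{6|I_k|},\qquad Q_k(y,t)=\sum_{c\in I_k}\chi_c(t)\,\langle a_y,t_c\rangle .$$

Let $L_k$ bound $\|\nabla Q_k(y,\cdot)\|$ on the unit ball for all $y$. Choose $\delta_k\in(0,2^{-k-1}]$ so small that

$$\delta_kL_k\le2^{-k}\xi_j\delta_j\quad\text{for all }j<k. \tag{A·2}$$

If $k<N$, take finitely many smooth functions $\varphi_h\ge0$ on $\mathbb R^K$ that sum to one on the unit ball and have supports of diameter at most $\xi_k\delta_k/2$. The children of $c\in I_k$ are the pairs $(c,h)$, with gates $\chi_c\,\varphi_h(t_c)$. They form $I_{k+1}$. At every level the gates sum to one. Define

$$\ell(y,t)=-\sum_{k=0}^N\delta_kQ_k(y,t).$$

This loss is smooth, and it is weighted symmetric because $\sum_yw_ya_y=0$.

**Step 3: Stationarity.** Fix a distribution in $\mathcal P$ and a stationary point $\Theta$. Evaluating the gates at $\Theta X$, write

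$$M_c=\mathbb E[\chi_c],\qquad r_c=\mathbb E[\chi_ca_Y],\qquad\Gamma_c=\mathbb E[\chi_ca_YX^\top].$$

We have $\|r_c\|,\|\Gamma_c\|\le M_c$. For $c\in I_k$, level $k$ contributes $-\delta_k\Gamma_c$ to $\nabla_{V_c}R$, and earlier levels contribute nothing. By (A·2), later levels contribute at most $\xi_k\delta_k$ in norm. Consequently,

$$\lambda:=\|\nabla R(\Theta)\|\le\sum_k\delta_k(1+|I_k|\xi_k)\le2 .$$

Stationarity on the unit ball means that $-\nabla R(\Theta)=\lambda\Theta$. Hence

$$\bigl\|(\lambda/\delta_k)V_c-\Gamma_c\bigr\|\le\xi_k,\qquad c\in I_k. \tag{A·3}$$

If $\varphi_h(V_cx)>0$ and $\varphi_h(V_cx')>0$, then (A·3) and the diameter bound give

$$\|\Gamma_c(x-x')\|\le3\xi_k. \tag{A·4}$$

**Step 4: The cells become pure.** Let $\iota_c=M_c-\max_i\mathbb E[\chi_c1_{[Y=i]}]$ be the impurity of $c$. Call $c\in I_k$ *heavy* if $M_c\ge\alpha/|I_k|$, and *mixed* if $\iota_c>\alpha M_c$.

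Let $c\in I_k$ be heavy and mixed, with $k<N$. The matrix $\Gamma_c/M_c$ has the form in (A·1). Here $z_i$ is the $\chi_c$-weighted mean of class $i$, or any point of $a+S_i$ if that class has zero weight. Thus there is a unit vector $n\perp r_c$ with $\|\Gamma_c^\top n\|\ge\rho M_c$.

The function $n^\top\Gamma_cx$ is bounded by $M_c$ in absolute value. By (A·4), it varies by at most $3\xi_k$ within each child. Therefore,

$$\rho^2M_c^2\le\|\Gamma_c^\top n\|^2=\mathbb E\bigl[\chi_c\,(n\cdot a_Y)\,(n^\top\Gamma_cX)\bigr]\le M_c\sum_h|n\cdot r_{(c,h)}|+3\xi_kM_c .$$

Since $c$ is heavy, $3\xi_k\le\rho^2M_c/2$. It follows that $\sum_h|n\cdot r_{(c,h)}|\ge\rho^2M_c/2$.

Reflect each $r_{(c,h)}$ in $n^\perp$, if necessary, so that its $n$-component is non-negative. The components orthogonal to $n$ still sum to $r_c$. The triangle inequality and $\|r_c\|\le M_c$ give

$$\sum_h\|r_{(c,h)}\|\ge\sqrt{\|r_c\|^2+\rho^4M_c^2/4}\ \ge\ \|r_c\|+\rho^4M_c/12 .$$

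For every other cell, $\sum_h\|r_{(c,h)}\|\ge\|r_c\|$. The potential $\sum_{c\in I_k}\|r_c\|$ lies in $[0,1]$. By the choice of $N$, there is therefore a level $k<N$ at which the heavy mixed cells have total mass at most $\alpha$.

At that level, the cells that are not heavy have total mass at most $\alpha$, and the cells that are not mixed have total impurity at most $\alpha$. The total impurity is thus at most $3\alpha$. Splitting cells cannot increase it, so

$$\sum_{c\in I_N}\iota_c\le3\alpha. \tag{A·5}$$

**Step 5: The decoder.** Each $c\in I_N$ votes for $\arg\max_i(t_c)_i$ with weight $\chi_c$. The decoder returns a class of largest total weight.

Call $c\in I_N$ *good* if it is heavy and $\iota_c\le\beta M_c$. By (A·5), the other cells have total mass at most $\alpha+3\alpha/\beta$. Let $c$ be good, with majority class $i$. By (1) and $w_i\le K$, every instance $x$ and every $j\ne i$ satisfy

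$$(\Gamma_cx)_i-(\Gamma_cx)_j\ge\frac{w_{\min}}K\cdot\frac38(1-\beta)M_c-\beta M_c\ge\beta M_c>2\xi_N .$$

By (A·3), cell $c$ therefore always votes for $i$. Whenever the decoder errs, at least half of the voting weight is wrong. Its error is consequently at most

$$2\,(3\alpha+\alpha+3\alpha/\beta)\le14\alpha/\beta=\epsilon .$$

The construction used only $\boldsymbol w$, $\gamma$, and $\epsilon$. □

### A.3 Proof of Lemma 1

*Proof.* In both cases of (6), $\operatorname{sgn}(w_i)g_{ij}+\operatorname{sgn}(w_j)g_{ji}=0$. Together with $\sum_iq_i=1$, this yields

$$\sum_yw_y\ell(y,s,t)=\sum_yw_y\ell_0(y,s)-\Phi(s)=\sum_yw_y\ell_0(y,0).$$

Thus (2) holds. For $y>3$, Ineq. (8) is the convexity of $\ell_0$. Let $y\le3$. We first show that, for each $j\ne y$ in the triangle,

$$\langle\nabla g_{yj}(t),t^*-t\rangle\ge\frac{b_{yj}}{2B}. \tag{A·6}$$

Suppose that $w_yw_j>0$. Write

$$g=g_{yj},\qquad P=\psi(t_y)+\psi(t_j),\qquad\kappa_i=\psi(t_i)-p_it_i .$$

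The function $\psi$ is convex, with $\psi(u)\ge|u|$ and $|\psi'|\le1$. Hence $|g|\le1$ and $\kappa_i\ge0$. Evaluating the tangent at $t_i$ at the points $\pm\pi/2$ gives $\kappa_i\le\frac\pi2(1-|p_i|)$. In particular,

$$\kappa_y\le\tfrac\pi2(1-gp_y),\qquad\kappa_j\le\tfrac\pi2(1+gp_j).$$

Direct differentiation gives

$$\partial_{t_y}g=\frac{1-gp_y}P,\qquad\partial_{t_j}g=-\frac{1+gp_j}P,\qquad\langle\nabla g,t\rangle=\frac{g\,(\kappa_y+\kappa_j)}P .$$

Therefore,

$$\begin{aligned}P\,\langle\nabla g,t^*-t\rangle&=t_y^*(1-gp_y)-t_j^*(1+gp_j)-g(\kappa_y+\kappa_j)\\
&\ge(3-\pi/2)\,(2-gp_y+gp_j)\\
&\ge2-|p_y-p_j|\ \ge\ 1+p_yp_j .\end{aligned}$$

The last step uses $(1-p_y)(1+p_j)\ge0$ and $(1+p_y)(1-p_j)\ge0$. Since $P\le2B$, Ineq. (A·6) follows.

Suppose instead that $w_yw_j<0$, and let $k$ be the third index. The left side of (A·6) equals $(1+p_k)(t_k-t_k^*)$. If $p_k=-1$, both sides vanish. Otherwise $t_k>-\pi/2$, so $t_k-t^*_k>1$ and (A·6) again holds.

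Let $b_y=\sum_{j\ne y}b_{yj}$. Summing (A·6) gives

$$\Lambda\langle\nabla g_y,t^*-t\rangle\ge11L\|\boldsymbol w\|_1AB\,b_y .$$

By Appx. B, $q_y\le b_y$ and $\|\nabla q_y\|\le5b_y$. Also, $\|\nabla\Phi\|\le L\|\boldsymbol w\|_1$ and $|\Phi(s)|\le L\|\boldsymbol w\|_1A$. It follows that

$$\bigl|\langle\nabla(q_y\Phi),(s-s^*,t-t^*)\rangle\bigr|\le L\|\boldsymbol w\|_1A\,(2+10B)\,b_y\le11L\|\boldsymbol w\|_1AB\,b_y .$$

The last two terms of (7) thus make a non-negative total contribution to the left side of (8). Convexity of $\ell_0$ completes the proof. □

### A.4 Proofs of Theorems 3 and 4

*Proof.* Let $W^*$ attain $R_\tau^*$, and let $V^*$ have rows $3v_i/\gamma$. Then $\|V^*\|=3\sqrt3/\gamma\le B$, so $\Theta^*=(W^*,V^*)\in\Omega$. By (5), Lemma 1 applies almost surely with $s^*=W^*X$ and $t^*=V^*X$. Multiplying (8) by $\tau(X)$, taking expectations, and using (3), we obtain

$$\langle\nabla\widetilde R(\Theta),\Theta-\Theta^*\rangle\ge R_\tau(W)-R_\tau^*\quad\text{for all }\Theta=(W,V)\in\Omega. \tag{A·7}$$

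This proves Theorem 3.

For Theorem 4, we use the argument of [22]. Let $\widehat\nabla_k$ be the $k$-th stochastic gradient and let $\nu$ be the step size. Appx. B gives $\|\widehat\nabla_k\|\le G$. Since projection is non-expansive,

$$2\nu\langle\widehat\nabla_k,\Theta_k-\Theta^*\rangle\le\|\Theta_k-\Theta^*\|^2-\|\Theta_{k+1}-\Theta^*\|^2+\nu^2G^2 .$$

Summing gives $\sum_{k=1}^n\langle\widehat\nabla_k,\Theta_k-\Theta^*\rangle\le DG\sqrt n$. The conditional expectation of $\widehat\nabla_k$ is $\nabla\widetilde R(\Theta_k)$. Ineq. (A·7) and the convexity of $R_\tau$ now give the claim. □

### A.5 Proofs of Corollaries 1 and 2

We take $\ell_0$ to be CCE and decode by $\arg\max_is_i$. CCE is at least $\log2$ at a misclassified point. It is at most $Ke^{-\mu}$ when the true score exceeds all the others by $\mu$.

*Proof of Corollary 1.* Suppose that three weights are non-zero, and use those classes as the triangle. The matrix with rows $Av_i/\sqrt K$ has CCE risk at most $Ke^{-2A\gamma/\sqrt K}$. By Theorem 3, every stationary point has error at most this quantity divided by $\log2$. This is below $\epsilon$ for large $A$.

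Otherwise, relabel the classes so that $w_i=0$ for $i>2$ and $|w_1|\ge|w_2|$. Then $w_1\ne0$. Put class 1 at $z=1/2$ with prior $1/3$, and class 2 at $z=w_2/(4w_1)\le1/4$ with prior $2/3$. The threshold $z=3/8$ separates them with margin greater than $1/13$ in the coordinates $x$. For the absent classes, take $v_i=(-1,0)$. Condition (4) holds with $v=1/(6w_1)$, so some stationary point has error at least $1/3$. □

*Proof of Corollary 2.* Define the weighted error

$$\mathcal E(W)=\mathbb E\bigl[\tau(X)\,1_{[\arg\max_i(WX)_i\ne Y]}\bigr].$$

The clean error is at most $\mathcal E(W)/\tau_0$, and $\mathcal E(W)\le\frac32R_\tau(W)$.

Set $A=\gamma^{-1}\log(6K/(\tau_0\epsilon))$. Comparison with $AW^\circ$ gives $R_\tau^*\le\tau_0\epsilon/6$. Run Theorem 4 for every triple on the same $n\ge(6DG/(\tau_0\epsilon))^2$ examples. The run for a valid triangle satisfies $\mathbb E[\mathcal E(\overline W)]\le\tau_0\epsilon/2$. Since $\overline{\boldsymbol T}^{-1}=\boldsymbol 1\boldsymbol 1^\top-(K-1)\boldsymbol I$, we have $G=O(K^2AB^2)$, which gives the stated value of $n$.

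For validation, observe that

$$\mathbb P\bigl(\arg\max_i(WX)_i=\widetilde Y\bigr)=\frac{\mathcal E(W)}{K-1}+\frac{\mathbb E[1-\tau(X)]}K .$$

Select the candidate that minimizes the empirical version of the left side on $n'$ fresh examples. By Hoeffding's maximal inequality, the expected value of $\mathcal E$ for the selected candidate exceeds that of the valid run by at most $2K\sqrt{\log(2K^3)/(2n')}$. This is at most $\tau_0\epsilon/2$ for some $n'=O(K^2\log K/(\tau_0\epsilon)^2)$. □

## Appendix B: Bounds for the Symmetrized Loss

The function $\psi$ is twice continuously differentiable, with $\psi\ge1/2$ and $0\le\psi''\le1$. Hence $0\le b_{ij}\le2$ and $\|\nabla b_{ij}\|\le\sqrt2$.

- **Denominator.** Let $\Sigma=b_{12}+b_{13}+b_{23}$. If the three weights have the same sign, then $\Sigma=3+p_1p_2+p_1p_3+p_2p_3$. This multilinear function is minimized at a vertex of $[-1,1]^3$, so $\Sigma\ge2$. Otherwise exactly one pair, say $\{1,2\}$, has equal signs, and $\Sigma=2+(1+p_1)(1+p_2)\ge2$. The denominator $\Delta$ of $q_i$ therefore satisfies
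$$\Delta\ge\tfrac23\Sigma^2\ge\tfrac43\Sigma\ge\tfrac83 .$$

- **Complementary prediction.** The numerator of $q_i$ is at most $2b_i$, where $b_i=\sum_{j\ne i}b_{ij}$. Its gradient has norm at most $2\sqrt2\,b_i$. Moreover, $\|\nabla\Delta\|\le4\sqrt2\,\Sigma\le3\sqrt2\,\Delta$. Thus,
$$q_i\le\tfrac34b_i,\qquad\|\nabla q_i\|\le\tfrac38\cdot2\sqrt2\,b_i+\tfrac34b_i\cdot3\sqrt2\le5b_i .$$

- **Full gradient.** In both cases of (6), $\|\nabla g_{ij}\|\le2\sqrt2$. Since $q_i\le1$, $b_i\le4$, and $A\ge1$, we have $\|\nabla(q_i\Phi)\|\le21L\|\boldsymbol w\|_1A\le\Lambda/9$. Also, $L\le\Lambda/(9\min_{i\le3}|w_i|)$. Therefore,
$$\|\nabla\ell(y,s,t)\|\le\frac{(4\sqrt2+2/9)\,\Lambda}{\min_{i\le3}|w_i|}\le\frac{6\Lambda}{\min_{i\le3}|w_i|}.$$
Backward correction multiplies this bound by at most $\max_i\sum_j|(\widehat{\boldsymbol T}^{-1})_{ij}|$. Since $\|x\|\le1$, the stochastic gradients have norm at most $G$.
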